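# The Integrality Gap of Welfare Maximization with Identical Submodular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the configuration LP for dividing goods among $K$ buyers who share one monotone submodular valuation. Agrawal, Ding, Saberi and Ye showed that a random partition achieves a $1-1/e$ fraction of its value, and gave an example in which no partition achieves more than $11/12$. For every sufficiently large $K$, we construct an example in which every partition achieves less than $0.762$. This also improves on the $0.782$ of Feige and Vondrák, which to our knowledge is the best published bound even when the buyers have different valuations. Our valuation is explicit: it is a weighted average of a coverage function and the rank function of a transversal matroid. In the resulting markets, at any prices and any allocation of all the goods, the average buyer's regret is at least $23.8\%$ of its value for the entire set of goods.

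## 1 Introduction

Welfare maximization asks how to divide indivisible goods among buyers so that their total value is as large as possible. We consider $K$ buyers who have the same valuation $f:2^V\to\mathbb R_+$ on a set $V$ of goods. The function $f$ is non-decreasing and submodular, with $f(\emptyset)=0$. The optimal welfare is

$$
\mathrm{OPT}=\max\Big\{\sum_{k=1}^K f(S_k):\ S_1,\dots,S_K \text{ partition } V\Big\}. \tag{1}
$$

Its standard relaxation is the configuration LP,

$$
\mathrm{LP}=\max\Big\{\sum_S \alpha_S f(S):\ \sum_{S\ni v}\alpha_S=1\ \ \forall v\in V,\quad \sum_S\alpha_S=K,\quad \alpha\ge 0\Big\}. \tag{2}
$$

The two values coincide exactly when the market has a Walrasian equilibrium [2].

Agrawal, Ding, Saberi and Ye [1] connected this problem to correlation robust optimization. The quantity $\mathrm{LP}/K$ is the largest expectation of $f$ over distributions with all marginals equal to $1/K$. Their bound on the correlation gap therefore shows that a uniformly random partition has expected welfare at least $(1-1/e)\mathrm{LP}$. They also refuted the conjecture that $\mathrm{OPT}=\mathrm{LP}$ for identical submodular buyers, using six goods and obtaining the ratio $11/12$. We know of no stronger published example for identical valuations. The same six-good function was recently used for the max-min objective [3].

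More is known when the valuations may differ. Feige and Vondrák [5] proved that the ratio always exceeds $1-1/e$ by an absolute constant, and gave examples with ratio about $0.782$. The guarantee has since been raised to $0.64443$ [7]. These guarantees apply to identical buyers, but the examples rely on each buyer wanting a different family of bundles.

This leaves open how far the $1-1/e$ guarantee of [1] can be raised when the buyers are identical. Our results are as follows.

- *An integrality gap below $0.762$:* For every sufficiently large $K$, there is a monotone submodular valuation with $\mathrm{OPT}<0.762\,\mathrm{LP}$ for $K$ identical buyers. No rounding of (2), efficient or not, can guarantee more.

- *Distance from Walrasian equilibrium:* In these markets $f(V)=1$. For all prices and all partitions of the goods, the buyers could gain at least $0.238$ on average by switching to their favorite bundles.

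- *Coverage functions:* For every sufficiently large $K$, one coverage function shared by all buyers already gives $\mathrm{OPT}<0.782\,\mathrm{LP}$.

We do not determine the exact worst-case ratio. Together with [7], our result places it between $0.64443$ and $0.762$. Our examples are very large, and we have not tried to make them small.

Section 2 defines the integrality gap and reviews the earlier examples. Section 3 gives the construction, the main theorem and its consequence for equilibria. Section 4 proves the theorem, using two lemmas proved in the appendices. Section 5 treats coverage functions.

## 2 Integrality Gap

The *integrality gap* of an instance $(f,V,K)$ is the ratio $\mathrm{OPT}/\mathrm{LP}\le 1$, so a smaller ratio means a stronger example.

The gap has a direct meaning in terms of prices. Fix prices $\pi\in\mathbb R^V$ and a partition $S_1,\dots,S_K$. Let $u^*=\max_T\,(f(T)-\pi(T))$. The *regret* of buyer $k$ is $u^*-(f(S_k)-\pi(S_k))$, and a Walrasian equilibrium has no regret. Summing the inequality $f(S)\le u^*+\pi(S)$ against a solution of (2) gives $\mathrm{LP}\le Ku^*+\pi(V)$. Hence

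$$
\text{total regret}=Ku^*+\pi(V)-\sum_k f(S_k)\ \ge\ \mathrm{LP}-\mathrm{OPT}. \tag{3}
$$

The next two examples are background and are not used in the proofs.

**Example 1.** (*Identical buyers: ratio $11/12$* [1]) Six goods form two triples. A single good is worth $2$, a pair that meets both triples is worth $3$, and every other nonempty set is worth $4$. With three buyers, weight $1/2$ on each pair inside a triple gives $\mathrm{LP}=12$, whereas $\mathrm{OPT}=11$. ∎

**Example 2.** (*Different buyers: ratio about $0.782$* [5]) (Sketch) The goods are the points of a $K$-dimensional grid of side $K$. Buyer $k$ wants any one of the $K$ slices perpendicular to axis $k$. If it receives fractions $x_1,\dots,x_K$ of these slices, its value is $1-\prod_j(1-x_j)$. The LP satisfies every buyer fully, but slices in different directions intersect. If all the buyers shared any one of these valuations, they could take $K$ parallel slices and there would be no gap. ∎

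We need two new ingredients. The first is a single valuation that behaves like the product formula of Example 2 but has no parallel slices. The second is a term that penalizes the allocations on which that formula does well.

## 3 A valuation with a large integrality gap

Fix integers $K\ge2$ and $M\ge1$, and let $p=1/K$. The goods are the words

$$
v=(v_0,v_1,\dots,v_M)\in V=\{0,\dots,K-1\}^{M+1}.
$$

The *type* of a good is $\omega(v)=\{j\in[M]:v_j=0\}$, where $[M]=\{1,\dots,M\}$. Let $\mu$ be the uniform measure on $V$. Under $\mu$, the type contains each $j$ independently with probability $p$. For $j\in[M]$, the *star* $A_j$ is the set of goods whose type contains $j$.

We define two functions on subsets of $V$.

1. *Coverage.* Put each $j\in[M]$ into one of $K$ parts, uniformly and independently. Call the parts $\omega_1,\dots,\omega_K$. For each $i$, independently choose a uniform good $v^i$ of type $\omega_i$. Set
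$$c(S)=\Pr\big[S\cap\{v^1,\dots,v^K\}\ne\emptyset\big].$$

2. *Matching.* A *slot* is a word $z=(z_1,\dots,z_M)\in\{0,\dots,K-1\}^M$, with type $\omega(z)=\{j:z_j=0\}$. A good $v$ *fits* a slot $z$ if $\omega(z)\subseteq\omega(v)$. Let $r(S)$ be $K^{-M}$ times the largest number of goods of $S$ that can be placed in distinct slots that they fit.

The function $c$ is a coverage function, and $K^M r$ is the rank function of a transversal matroid [4]. Both are non-decreasing and submodular, with values in $[0,1]$. Our valuation is

$$
f=\frac{10\,c+3\,r}{13}. \tag{4}
$$

**Theorem 1.** *For every sufficiently large $K$, and every $M$ that is sufficiently large in terms of $K$, the market of $K$ buyers with valuation (4) satisfies $f(V)=1$ and*

$$
\mathrm{LP}\ge K-2,\qquad \mathrm{OPT}\le 0.7617\,K .
$$

*In particular, $\mathrm{OPT}<0.762\,\mathrm{LP}$.*

### 3.1 The two terms conflict

The following informal comparison explains the choice of $f$.

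Suppose the buyers take stars in turn, each keeping the goods not yet taken. Buyer number $tK$ obtains about an $e^{-t}$ fraction of its star. Under $c$, the goods left at the end make up part of its loss. Under $r$ they are worthless to this buyer, because they fit only slots that it has already filled.

Alternatively, we can divide the goods according to $v_0$. Every buyer then has $r=1$, but only $c=1-(1-1/K)^K$. The proof bounds every compromise between these two allocations.

### 3.2 Walrasian equilibria

Combining Theorem 1 with (3) gives the following.

**Corollary 1.1.** *For every sufficiently large $K$, there is a market of $K$ buyers with a common monotone submodular valuation $f$, where $f(V)=1$, in which all prices and all partitions of the goods leave an average regret of at least $0.238$.*

No single good in these markets is worth more than $K^{-M}$. Thus many identical buyers and individually negligible goods do not ensure that a market is close to equilibrium.

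## 4 Proof of Theorem 1

We first bound the LP from below using the stars. We then show that $c(S)$ is controlled by the size of $S$ and by the few stars of which $S$ holds a substantial share. This lets us describe any partition by a single non-increasing function, which lists all such shares. Three properties of this function reduce the theorem to an inequality in one dimension.

**Lemma 1.** *If $M$ is sufficiently large in terms of $K$, then $\mathrm{LP}\ge K-2$ for each of the valuations $c$ and $f$.*

*Proof.* We claim that every $T\subseteq A_j$ satisfies

$$c(T)=r(T)=|T|/|A_j|.$$

For $c$, exactly one of $v^1,\dots,v^K$ lies in $A_j$, and it is uniform on $A_j$. For $r$, send $v\in A_j$ to the slot obtained from $(v_1,\dots,v_M)$ by writing $v_0$ in position $j$. This is a bijection from $A_j$ to the slots, and each good fits its image. The claim follows, and it also shows that $f(V)=1$.

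Let $A'_j=\{v\in A_j:|\omega(v)|\le M/(K-1)\}$. By the law of large numbers, $|A_j'|/|A_j|\to1$ as $M\to\infty$. Give each $A'_j$ weight $(K-1)/M$. Every good is used with total weight at most $1$, and the objective tends to $K-1$.

To meet the equalities in (2), put weight $1$ on the empty set. Then add each underused good to sets that miss it, splitting their weights as needed. By monotonicity, this does not decrease the objective. ∎

For the upper bound, fix $\varepsilon\in(0,1/4]$ and put $h=\lceil2/\varepsilon^2\rceil$. From now on, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$ with $\varepsilon$ fixed, uniformly in $M$ and in the sets involved. For $S\subseteq V$ define

$$
y(S)=K\mu(S),\qquad x_j(S)=K\mu(S\cap A_j)\in[0,1],\qquad H(S)=\{j:x_j(S)>\varepsilon\}.
$$

**Lemma 2.** *Let $K$ be sufficiently large in terms of $\varepsilon$, and suppose $y(S)\le1/\varepsilon$. Then $|H(S)|<h$. Moreover, there is $w\ge0$ such that*

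$$
w+\sum_{j\in H(S)}x_j(S)\le y(S)+o(1)
$$

*and*

$$
c(S)\le 1-e^{-w}\prod_{j\in H(S)}\big(1-x_j(S)\big)+4\varepsilon^{1/3}\sqrt{y(S)}+o(1).
$$

The proof is in Appendix A.

Next we replace the product by a sum. For $\lambda\in(0,1)$, let $a_\lambda=1-\lambda+\lambda\ln\lambda$ and

$$
b_\lambda(x)=\begin{cases}\lambda\,(-\ln(1-x)-x), & 0\le x\le1-\lambda,\\ (1-\lambda)x-a_\lambda, & 1-\lambda\le x\le 1.\end{cases}
$$

The two pieces have the same value and slope at $1-\lambda$. So $b_\lambda$ is convex and non-decreasing, with $b_\lambda(0)=0$.

**Lemma 3.** *For all $w\ge0$ and $x_1,\dots,x_m\in[0,1]$,*

$$
1-e^{-w}\prod_i(1-x_i)\le a_\lambda+\lambda\Big(w+\sum_i x_i\Big)+\sum_i b_\lambda(x_i).
$$

*Proof.* The tangent to $1-e^{-z}$ at $z=-\ln\lambda$ gives $1-e^{-z}\le a_\lambda+\lambda z$. If every $x_i\le1-\lambda$, apply this with $z=w-\sum_i\ln(1-x_i)$.

Otherwise, say $x_1>1-\lambda$, and put $z=w+\sum_{i>1}x_i$. Since $e^{-w}\prod_{i>1}(1-x_i)\ge1-z$, the left side is at most

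$$
x_1+(1-x_1)z\le x_1+\lambda z=a_\lambda+\lambda(z+x_1)+b_\lambda(x_1).
$$

The remaining terms $b_\lambda(x_i)$ are nonnegative. ∎

**Claims.** Fix a partition $S_1,\dots,S_K$ of $V$. A *claim* is a pair $(k,j)$ with $y(S_k)\le1/\varepsilon$ and $j\in H(S_k)$. Its *size* is $x_j(S_k)$. By Lemma 2, each buyer has fewer than $h$ claims.

For $t>0$, let $x(t)$ be the size of the $\lceil tK\rceil$-th largest claim, or $0$ if there is no such claim. Define

$$
X(t)=\int_0^t x(\tau)\,d\tau,\qquad \bar c=\frac1K\sum_k c(S_k),\qquad W=1-\frac1K\sum_k r(S_k).
$$

Thus $W$ is the average fraction of slots left empty. Also write

$$
P_1(t)=1-e^{-t},\qquad P_2(t)=1-(1+t)e^{-t}.
$$

These are the probabilities that a Poisson variable of mean $t$ is at least $1$ and at least $2$.

**Property 1.** *For $\lambda\in[1/4,1)$,*

$$
\bar c\le a_\lambda+\lambda+\int_0^\infty b_\lambda(x(t))\,dt+4\varepsilon^{1/3}+o(1).
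$$

**Property 2.** *Uniformly in $t\ge0$, we have $X(t)\le P_1(t)+o(1)$.*

**Property 3.** *Uniformly in $t\ge0$, we have $X(t)\le W+P_2(t)+o(1)$.*

*Proof of Property 1.* Apply Lemmas 2 and 3 to each buyer with $y(S_k)\le1/\varepsilon$. Any other buyer satisfies $c(S_k)\le1\le a_\lambda+\lambda y(S_k)$. Now average over $k$. The average of $y(S_k)$ is $1$, so the average of $\sqrt{y(S_k)}$ is at most $1$. ∎

*Proof of Properties 2 and 3.* The function $X$ has slope at most $1$ and is constant after the last claim, while $P_1$ and $P_2$ are increasing. So we may assume that $tK$ is an integer no larger than the number of claims. In particular, $t\le h$.

Consider the $tK$ largest claims. Let $J_k$ consist of those $j$ for which $(k,j)$ is among them, and let $J=\bigcup_kJ_k$. Define

$$
N(v)=|\omega(v)\cap J|,\qquad E=\bigcup_k\bigcup_{j\in J_k}(S_k\cap A_j).
$$

The sets $S_k$ are disjoint, and two distinct stars intersect in measure $p^2$. Therefore

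$$
X(t)=\sum_k\sum_{j\in J_k}\mu(S_k\cap A_j)\le\mu(E)+Kh^2p^2=\mu(E)+o(1). \tag{5}
$$

The variable $N$ is binomial, with at most $tK$ trials and success probability $p$. Poisson approximation gives $\mu(N\ge i)\le P_i(t)+o(1)$ for $i=1,2$. Since $E\subseteq\{N\ge1\}$, Property 2 follows.

For Property 3, put $E_1=E\cap\{N=1\}$. By (5), it suffices to show that $\mu(E_1)\le W+o(1)$.

Let $D_k$ be the set of goods whose type misses $J\setminus J_k$. These goods fit only slots whose type also misses $J\setminus J_k$. The fraction of such slots is

$$
(1-p)^{|J\setminus J_k|}\le(1-p)^{|J|}+hp=\mu(N=0)+hp.
$$

Each remaining good fills at most one slot, so

$$
r(S_k)\le\mu(N=0)+hp+K\mu(S_k\setminus D_k). \tag{6}
$$

Every good with $N=0$ lies in $D_k$, and so does every good of $E_1\cap S_k$. Hence the disjoint sets $S_k\setminus D_k$ have total measure at most $1-\mu(N=0)-\mu(E_1)$. Averaging (6) over $k$ gives $1-W\le1-\mu(E_1)+hp$, as required. ∎

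The last ingredient is proved in Appendix B.

**Lemma 4.** *Let $x:(0,\infty)\to[0,1]$ be non-increasing with bounded support, and put $X(t)=\int_0^tx$. Let $\eta\ge0$, and suppose that $X(t)\le P_1(t)+\eta$ for all $t\ge0$.*

*(a) If $q$ is convex and non-decreasing on $[0,1]$, with $q(0)=0$ and slopes at most $\gamma$, then*

$$
\int_0^\infty q(x(t))\,dt\le\int_0^\infty q(e^{-t})\,dt+\gamma\eta.
$$

*(b) If in addition $X(t)\le W+P_2(t)+\eta$ for all $t\ge0$, then*

$$
\int_0^\infty b_{0.28}(x(t))\,dt\le0.3\,W+0.0464+\eta.
$$

*Proof of Theorem 1.* Lemma 1 gives the bound on $\mathrm{LP}$. For the bound on $\mathrm{OPT}$, take $\lambda=0.28$, so that $a_\lambda+\lambda<0.64357$. Fix $\varepsilon$ with $4\varepsilon^{1/3}\le10^{-4}$. By Properties 1–3 and Lemma 4(b), every partition satisfies

$$
\bar c\le0.64357+0.3\,W+0.0464+0.0001+o(1).
$$

When we add the matching term, $W$ cancels:

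$$
\frac1K\sum_kf(S_k)=\frac{\bar c+0.3(1-W)}{1.3}\le\frac{0.99007}{1.3}+o(1)<0.7616+o(1).
$$

This is at most $0.7617$ for sufficiently large $K$. ∎

## 5 Coverage functions

Finally, we drop the matching term. The constant of Feige and Vondrák then reappears, now with identical buyers.

**Theorem 2.** *For every sufficiently large $K$, and every $M$ that is sufficiently large in terms of $K$, the market of $K$ buyers with the coverage valuation $c$ satisfies $\mathrm{OPT}<0.782\,\mathrm{LP}$.*

*Proof.* Substituting $u=e^{-t}$ gives

$$
\int_0^\infty b_\lambda(e^{-t})\,dt=\int_0^1\frac{b_\lambda(u)}u\,du=\lambda\sum_{m\ge1}\frac{(1-\lambda)^m}{m^2}+a_\lambda\ln(1-\lambda).
$$

Take $\lambda=1/4$. The series equals $0.978469\ldots$ and $a_\lambda=0.403426\ldots$. Properties 1 and 2 and Lemma 4(a) now give

$$
\bar c\le0.781987+4\varepsilon^{1/3}+o(1).
$$

Choose $\varepsilon$ small and then $K$ large, and apply Lemma 1. ∎

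## A Proof of Lemma 2

Write $y$, $x_j$ and $H$ for $y(S)$, $x_j(S)$ and $H(S)$. If $H$ contained $h$ elements, inclusion–exclusion over their stars would give

$$
y\ge h\varepsilon-h^2p\ge2/\varepsilon-o(1).
$$

This contradicts $y\le1/\varepsilon$. So $H=\{j_1,\dots,j_m\}$ with $m<h$.

Let $F(\omega)$ be the fraction of the goods of type $\omega$ that lie in $S$. Then

$$
1-c(S)=\mathbb E\prod_{i=1}^K\big(1-F(\omega_i)\big).
$$

We show that the factors behave almost independently.

**Removing the coordinates in $H$.** With probability at least $1-h^2p$, the elements of $H$ fall in distinct parts. By symmetry, we may condition on $j_i$ lying in part $i$ for each $i\le m$. The other coordinates are still placed uniformly and independently.

Put $\theta_i=\omega_i\setminus H$. For $\theta\subseteq[M]\setminus H$, define

$$
G_i(\theta)=\begin{cases}F(\theta\cup\{j_i\}),& i\le m,\\ F(\theta),& i>m,\end{cases}
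\qquad Z_i=\prod_{l\le i}\big(1-G_l(\theta_l)\big).
$$

Then $1-c(S)\ge\mathbb EZ_K-o(1)$.

Let $g_i=\mathbb EG_i(\theta_i)$. For $i\le m$ we have $|g_i-x_{j_i}|\le hp$. For $i>m$, all the $G_i$ equal one function $G$, and we define $w$ by $\mathbb EG=wp$. Counting only the goods whose type meets $H$ at most once, we get

$$
y\ge(1-p)^h\Big(w+\sum_{i\le m}g_i\Big).
$$

This proves $w+\sum_{j\in H}x_j\le y+o(1)$. In particular $w$ is bounded, so

$$
\prod_{i=1}^K(1-g_i)=e^{-w}\prod_{j\in H}(1-x_j)+o(1). \tag{7}
$$

**Revealing the parts.** Let $d_i$ be the standard deviation of $\mathbb E[G_i(\theta_i)\mid\theta_1,\dots,\theta_{i-1}]$. Since $0\le Z_{i-1}\le1$, we have $\mathbb EZ_i\ge(1-g_i)\mathbb EZ_{i-1}-d_i$. By induction,

$$
\mathbb EZ_K\ge\prod_i(1-g_i)-\sum_id_i. \tag{8}
$$

To bound $d_i$, expand $G_i=\sum_T\widehat G_i(T)\prod_{j\in T}\chi_j$ in the orthonormal basis generated by

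$$
\chi_j(\theta)=\frac{\mathbf 1[j\in\theta]-p}{\sqrt{p(1-p)}}.
$$

Just before part $i$ is revealed, $\ell=K-i+1$ parts remain. A coordinate is still unplaced with probability $\ell p$, and in that case it joins part $i$ with probability $1/\ell$. So the conditional expectations of the $\chi_j(\theta_i)$ are independent, with mean zero and variance

$$
\gamma_\ell=\frac{1/\ell-p}{1-p}\le\frac1\ell.
$$

The coordinates also remain independent given the earlier parts. It follows that

$$
d_i^2=\sum_{T\ne\emptyset}\gamma_\ell^{|T|}\,\widehat G_i(T)^2. \tag{9}
$$

For $i\le m$, this gives $d_i\le(K-h)^{-1/2}$. These terms sum to $o(1)$.

For $i>m$, put $\xi_j=\mathbb E[G\mid j\in\theta]-wp$ and $\Lambda=\sum_{j\notin H}\xi_j^2$. Then $\widehat G(\{j\})^2=p\xi_j^2/(1-p)$. Parseval's identity gives $\sum_T\widehat G(T)^2\le wp$, and hence $\Lambda\le w$. By (9),

$$
d_i\le\sqrt{2p\Lambda/\ell}+\sqrt{wp}/\ell.
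$$

Summing over $\ell\le K$ yields

$$
\sum_{i>m}d_i\le2\sqrt{2\Lambda}+\sqrt{wp}\,(1+\ln K)=2\sqrt{2\Lambda}+o(1). \tag{10}
$$

**Bounding $\Lambda$.** We use a fourth-moment argument, which is a simple case of the method of [6]. For $j\notin H$ we have $\mathbb E[G\mid j\in\theta]\le x_j/(1-p)^h$. So $|\xi_j|\le2\varepsilon$ when $K$ is large.

Let $Q(\theta)=\sum_{j\notin H}\xi_j(\mathbf 1[j\in\theta]-p)$. Then

$$
\mathbb E[GQ]=p\Lambda,\qquad \mathbb EQ^4\le4\varepsilon^2p\Lambda+3p^2\Lambda^2.
$$

Since $0\le G\le1$, Hölder's inequality gives $(p\Lambda)^4\le(wp)^3\,\mathbb EQ^4$. Therefore $\Lambda^3\le w^3(4\varepsilon^2+3pw)$, and

$$
2\sqrt{2\Lambda}\le2\sqrt2\,(2\varepsilon)^{1/3}\sqrt w+o(1)\le4\varepsilon^{1/3}\sqrt y+o(1).
$$

Combining this with (7), (8) and (10) proves the lemma. ∎

## B Proof of Lemma 4

For $u\in[0,1]$, define

$$
T(u)=\int_0^\infty(x(t)-u)_+\,dt,\qquad T_0(u)=\int_0^\infty(e^{-t}-u)_+\,dt=1-u+u\ln u.
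$$

**Part (a).** Because $x$ is non-increasing,

$$
T(u)=\sup_t\,(X(t)-ut)\le\sup_t\,(P_1(t)-ut)+\eta=T_0(u)+\eta.
$$

The function $q$ is a nonnegative mixture of the functions $z\mapsto(z-u)_+$, with total weight at most $\gamma$. Integrating the inequality over this mixture proves (a).

**Part (b).** Write $b=b_{0.28}$ and $a=a_{0.28}=0.3635696\ldots$.

*A separating line.* The function $P_2$ is convex on $[0,1]$, and its slope $te^{-t}$ never exceeds $1/e$. Let $\widetilde P$ equal $P_2$ on $[0,1]$ and continue with slope $1/e$. Then $\widetilde P$ is convex and differentiable, and $\widetilde P\ge P_2$.

The concave function $X-\widetilde P$ attains its maximum at some $t^*\ge0$. Put $s=\widetilde P'(t^*)\in[0,1/e]$. Then $t^*$ also maximizes $X(t)-st$. For every $\tau\in[0,1]$, convexity of $\widetilde P$ gives

$$
T(s)=X(t^*)-st^*\le W+\eta+\widetilde P(t^*)-st^*\le W+\eta+P_2(\tau)-s\tau. \tag{11}
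$$

*A majorant for $b$.* For $s\in[0,0.37]$, let

$$
\sigma(s)=\frac{b(s)-b(0.1)}{s-0.1},
$$

extended continuously at $s=0.1$, and put $\sigma_0=\sigma(0)$. On this range $b$ is a power series with nonnegative coefficients, so $\sigma$ is increasing and convex. Also,

$$
\sigma'\le\tfrac12\max_{[0,0.37]}b''=0.14/0.63^2<0.36.
$$

Define

$$
L_s(z)=b(0.1)+\sigma(s)(z-0.1),\qquad q_s(z)=\max\{\sigma_0z,\ L_s(z),\ 0.42z-a+0.3s\}.
$$

The function $q_s$ is convex and non-decreasing, with slopes at most $0.42$. It equals $\sigma_0z$ on $[0,0.1]$. We claim that

$$
b(z)\le q_s(z)+0.3(z-s)_+\qquad\text{for all }z\in[0,1]. \tag{12}
$$

Put $s'=\max\{s,0.1\}$. On $[0,0.1]$ and on $[0.1,s']$, inequality (12) holds because $b$ lies below its chords. On $[0.72,1]$, it follows from the third term in $q_s$.

On $[s',0.72]$, compare the convex function $b$ with the line $L_s(z)+0.3(z-s)$. The line is at least $b$ at $z=s'$. Its value at $z=0.72$ decreases with $s$, since $0.62\,\sigma'<0.3$. At $s=0.37$ that value exceeds $0.162$, whereas $b(0.72)<0.155$. So the line is at least $b$ at both endpoints, which proves (12).

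Integrate (12) at $z=x(t)$, and apply part (a) and (11). For every $\tau\in[0,1]$ we obtain

$$
\int_0^\infty b(x(t))\,dt\le0.3\,W+\Phi(s,\tau)+\eta, \tag{13}
$$

where

$$
\Phi(s,\tau)=U(s)+0.3\big(P_2(\tau)-s\tau\big),\qquad U(s)=\int_0^\infty q_s(e^{-t})\,dt.
$$

*Evaluation.* For each fixed $z$, the value $q_s(z)$ is convex in $s$. Indeed, it is constant when $z\le0.1$, and it is a maximum of convex functions of $s$ when $z\ge0.1$. Hence $\Phi(s,\tau)$ is convex in $s$, and on any interval it suffices to check the endpoints.

The last two lines defining $q_s$ cross at

$$
z_s=\frac{a-0.3s-0.1(\sigma(s)-\sigma_0)}{0.42-\sigma(s)}.
$$

Whenever $z_s\in[0.1,1]$, we have

$$
U(s)=\sigma_0+(\sigma(s)-\sigma_0)\,T_0(0.1)+(0.42-\sigma(s))\,T_0(z_s).
$$

This formula gives the following values. The last column is rounded upward.

| $s$ | $\sigma(s)$ | $z_s$ | $U(s)\le$ |
|---|---|---|---|
| $0$ | $0.015009$ | $0.89772$ | $0.01721$ |
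| $0.2$ | $0.049792$ | $0.81060$ | $0.04542$ |
| $0.34$ | $0.081847$ | $0.75376$ | $0.07100$ |
| $0.37$ | $0.089885$ | $0.74241$ | $0.07720$ |

We now use one value of $\tau$ on each interval, with $P_2(0)=0$, $P_2(0.6)<0.12191$ and $P_2(0.7)<0.15581$.

| Interval for $s$ | $\tau$ | $\Phi\le$ at left endpoint | $\Phi\le$ at right endpoint |
|---|---|---|---|
| $[0,\ 0.2]$ | $0$ | $0.01721$ | $0.04542$ |
| $[0.2,\ 0.34]$ | $0.6$ | $0.04600$ | $0.04638$ |
| $[0.34,\ 0.37]$ | $0.7$ | $0.04635$ | $0.04625$ |

Every entry is below $0.0464$, and the intervals cover $[0,1/e]$. Substituting in (13) proves (b). ∎
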